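# When Can a Randomized Trial Be Replaced? A Complete Sample-Size Calculus for Counterfactual Prediction under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for counterfactual outcomes can be calibrated under hidden confounding if a randomized trial of the treatment is available. Trials are expensive, so one wants to know which other data can replace them, and how much of it is needed. Identification theory answers this question for infinite samples. We answer it for finite samples, for every causal graph and every collection of observational and experimental data sets of unequal sizes. We assume overlap, but no smoothness and no parametric model.

The answer is a calculus with two rules, which takes the graph, the alphabet sizes and a budget $N_j$ for each data set. If the calculus succeeds, $O(N_j)$ records from each data set give finite-sample coverage that is arbitrarily close to nominal, even when a small fraction of the records is corrupted. If it fails, no method achieves this with a small multiple of $N_j$ records. Without corruption the lower bound is of order $\sqrt{N_j}$, and this square root cannot be removed in general. The same thresholds govern the estimation of mean potential outcomes. In particular, we characterize the identifiable interventional means that admit uniformly consistent estimators, which extends the Robins–Ritov impossibility theorem to a dichotomy over all graphs.

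## 1 Introduction

A decision about an individual depends on the range of outcomes that each treatment may produce. Lei and Candès [1] construct such ranges by weighted conformal prediction, assuming that all confounders are observed. Chen, Guo, Ton and Liu [2] drop this assumption. They combine a large observational sample with a small randomized trial and reweight by an estimated density ratio. Their coverage bound contains the unknown error of that estimate. Their experiments also lead them to suggest that, for high-dimensional covariates, a random sample of units without outcomes might replace the trial.

This raises a general question. *Given several imperfect data sets, some large and some small, when can a counterfactual prediction interval be calibrated?*

For infinite samples, complete identification algorithms give the answer [3–7]. For finite samples identification is not enough. Robins and Ritov [8] show that one continuous observed confounder rules out uniformly consistent estimation. For one confounder with $K$ values, the required sample size is $K$ up to a logarithm [9]. To our knowledge, no such characterization was known for general graphs, even with a single observational data set.

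We give one. The relevant quantity is the number of joint values of the variables that two mechanisms both involve. If this number is much larger than the sample size, the two mechanisms can read the same entry of a random table without being detected. They then behave as if they had a hidden common cause. We prove that this is the only obstruction, with three consequences.

(i) For data sets of equal size, the sample complexity is found by running the usual identification algorithm on a graph that depends on the sample size.

(ii) The sample complexity can be far below the number of strata of every adjustment set.

(iii) For unequal sizes, a large data set can remove an obstruction from a small one. The calculus accounts for all such gains.

Section 2 describes the setting, and Section 3 states the main theorem with examples. Section 4 gives the algorithm and Section 5 treats treatment effects. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendices.

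## 2 Preliminaries

### 2.1 Problem setting

Let $G$ be a directed acyclic graph on $V$. Write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The variable at $v$ takes values in a standard Borel space with $K_v\in\{2,3,\dots,\infty\}$ elements. Some variables are hidden, and these have $K_v=\infty$. The outcome $Y$ is real-valued and has no children. The treatments form a set $T$ of observed binary variables, and the target is the intervention $do(T=t)$. We make the following assumptions.

- **A1 (Overlap).** For each $v\ne Y$ there is a probability measure $\mu_v$ with respect to which the law of $v$ given its parents has a density $f_v\in[1/\Lambda,\Lambda]$. The constant $\Lambda>1$ is known, and $\mu_v$ is uniform for $v\in T$.
- **A2 (Data).** There are $J$ independent data sets. Data set $j$ holds $n_j$ i.i.d. records of the observed variables, generated with each variable in a known set $Z_j$ drawn independently from $\mu_v$. These randomization laws are given to the analyst. By convention, $Y\in Z_j$ means that the outcome is not recorded.
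- **A3 (Score).** A conformity score $S=s(X,Y)$ is fixed in advance, where $X$ consists of observed parents of $Y$.

In A1, the measures $\mu_v$ are unknown except for treatments and randomized variables. The mechanisms may be arbitrarily rough, and the conditional law of $Y$ is unrestricted. In A2, $Z_j=\emptyset$ is observational data, $Z_j=T$ is a trial, and $Z_j=\{Y\}$ is an unlabeled sample. A3 is the usual split conformal setup.

Let $\psi(q)=\mathbb P(S\le q\mid do(T=t))$. A procedure returns a threshold $\hat q$, and hence the prediction set $\{y:s(x,y)\le\hat q\}$. We call it

- **valid** if $\mathbb E\,\psi(\hat q)\ge1-\alpha$ in every model satisfying A1;
- **$\varepsilon$-accurate** if $\mathbb E|\psi(\hat q)-(1-\alpha)|\le\varepsilon$ in every such model with continuous $\psi$.

Validity is marginal coverage of the counterfactual outcome. Accuracy excludes vacuous solutions.

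We also allow recording errors. The procedure reads records one at a time, from the data sets in any order it chooses. Under **$\eta$-corruption**, an adversary who knows the model sees each record as it is drawn and may replace it, at most $\eta n_j$ times in data set $j$. The guarantees must then hold against every adversary. Exact data correspond to $\eta=0$.

### 2.2 Background: reweighting and identification

For $R\subseteq V$, let $F_R$ be the law in which the variables in $R$ follow their own mechanisms and all others are randomized. Data set $j$ samples $F_{V\setminus Z_j}$. Let $W$ be the set of ancestors of $Y$, including $Y$, in the graph with $T$ deleted. Then $F_W$ determines $\psi$.

Weighted conformal prediction [10] passes from one law to another by a known density ratio. Identification algorithms construct such passages from population distributions. For a graph with directed and bidirected edges, their completeness can be stated as follows [3–7]. The law of $Y$ under $do(T=t)$ is identifiable from the $J$ population distributions, over positive models, exactly when $W$ can be obtained from the sets $V\setminus Z_j$ by three operations:

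1. deleting a vertex that has no child in the set;
2. splitting a set into its bidirected components;
3. uniting disjoint sets with no bidirected edge between them.

We use this result only to interpret our criterion in Corollary 2.

## 3 A Calculus for Finite Samples

A *link* is any pair of distinct vertices, adjacent or not. Its *size* is

$$N(u,v)=\prod_{w\in\mathrm{fa}(u)\cap\mathrm{fa}(v)}K_w .$$

For disjoint sets $P,Q$, let $\kappa(P,Q)$ be the largest size of a link between them, or $1$ if either set is empty. A *sink* of $R$ is a vertex of $R$ with no child in $R$.

Give the data sets integer budgets, and number them so that $N_1\ge\dots\ge N_J\ge2$. Put $\mathcal K_0=\{\emptyset\}$. Let $\mathcal K_j$ be the smallest family of sets that includes $\mathcal K_{j-1}$, contains $V\setminus Z_j$, and obeys two rules.

> **Rule 1 (Marginalization).** If $R\in\mathcal K_j$ and $v$ is a sink of $R$, then $R\setminus\{v\}\in\mathcal K_j$.
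>
> **Rule 2 (Reweighting).** Let $P,Q$ be disjoint, with $P\in\mathcal K_i$ and $\kappa(P,Q)\le N_i$ for some $1\le i\le j$. Then $Q\in\mathcal K_j$ if and only if $P\cup Q\in\mathcal K_j$.

The budgets are **feasible** if $W\in\mathcal K_J$. This is a finite computation on subsets of $V$.

Rule 2 compares the links between $P$ and $Q$ with the budget at which $P$ was learned. They may be much too large for data set $j$. The rules also allow splitting:

$$\kappa(P,Q)\le N_j\ \text{ and }\ P\cup Q\in\mathcal K_j\quad\Longrightarrow\quad P,Q\in\mathcal K_j.\tag{1}$$

To see this, delete a sink of $P\cup Q$, say one in $Q$. Induction on $|P\cup Q|$ gives $P\in\mathcal K_j$, and Rule 2 gives $Q\in\mathcal K_j$.

**Theorem 1.** *Assume A1–A3 and let $\alpha\in(0,1)$. All constants below depend only on $|V|,J,\Lambda,\alpha$ and their displayed arguments.*

*(a) Suppose the budgets are feasible. For every $\varepsilon>0$ there are $C(\varepsilon)<\infty$ and $\eta(\varepsilon)>0$ such that Algorithm 1 is valid and $\varepsilon$-accurate under $\eta(\varepsilon)$-corruption whenever*

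$$n_j\ge C(\varepsilon)N_j\quad\text{for all }j.$$

*(b) Suppose the budgets are not feasible, and take $s(x,y)=|y|$. There are a constant $\varepsilon_0>0$, constants $c(\eta)>0$ for $\eta>0$, and a model $M_0$ with the following property. If*

$$n_j\le c(\eta)N_j\quad\text{for all }j,$$

*then every procedure that is valid under $\eta$-corruption has $\mathbb E|\psi(\hat q)-(1-\alpha)|\ge\varepsilon_0$ on exact data from $M_0$. Its expected interval width there exceeds that of the true $(1-\alpha)$-quantile interval by at least $\varepsilon_0$.*

*(c) The conclusion of (b) also holds for $\eta=0$ if $n_j\le c\sqrt{N_j}$ for all $j$, where $c>0$ is a constant.*

The constants do not depend on the alphabets or the budgets. Parts (a) and (b) therefore determine the region of sufficient sample sizes up to constant factors. In $M_0$ the treatments are fair coins, so the loss occurs even when no confounding is actually present.

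Let $G_N$ be $G$ with all vertices regarded as observed, and with an edge $u\leftrightarrow v$ added whenever $N(u,v)>N$. Let $N^*$ be the least integer $N\ge2$ for which the target is identifiable in $G_N$ from the given experiments. Put $N^*=\infty$ if there is none.

**Corollary 2.** *Suppose all data sets have size $n$, and let $\varepsilon<\varepsilon_0$.*

1. *For fixed $0<\eta\le\eta(\varepsilon)$, the least $n\ge1$ that permits a valid, $\varepsilon$-accurate procedure is $\Theta(N^*)$. For $\eta=0$ it is $\Omega(\sqrt{N^*})$ and $O(N^*)$.*
2. *In both cases, some finite $n$ suffices if and only if the target is identifiable after adding $u\leftrightarrow v$ whenever $\mathrm{fa}(u)\cap\mathrm{fa}(v)$ contains a variable with infinitely many values.*

*Proof.* By (1), the two rules with equal budgets $N$ generate the same sets as the three operations of Section 2.2 in $G_N$. Apply Theorem 1 with $N=N^*$ and with $2\le N<N^*$. The graph in part 2 is $G_N$ for all large $N$. ∎

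For the purpose of calibration, then, observing a continuous variable is no better than leaving it hidden.

### 3.1 Case studies

One observation proves infeasibility in several examples. Suppose that $u\to v$, that $N(u,v)>N_1$, and that $u\notin Z_j$ whenever $v\notin Z_j$. Then every set in $\mathcal K_J$ that contains $v$ also contains $u$, because both rules preserve this property.

**The setting of Chen et al.** Let $X$ and a hidden $U$ both affect $T$ and $Y$, with $T\to Y$. A trial is feasible with budget $2$. Since $N(T,Y)=\infty$, no amount of observational and unlabeled data can replace it. This remains true if $U$ is absent and $X$ is continuous. The replacement suggested in [2] thus needs assumptions beyond overlap.

**The front door.** Let $T\to M\to Y$, let a hidden $U$ affect $T$ and $Y$, and use observational data. If $N_1\ge K_M$, split off $\{M\}$, delete the sink $T$ from $\{U,T,Y\}$, and add $M$ back. This gives $W$. If $N_1<K_M$, the links larger than $N_1$ connect $V$, and $V$ is the only derivable set containing $Y$. Hence $N^*=K_M$, and a continuous mediator cannot replace a trial.

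**Fewer records than strata.** Let $X_1,\dots,X_k$ have $K$ values each. Let $X_i\to T\to Y$ and $X_i\to H_i\to Y$, with $H_i$ hidden. The only observed adjustment set has $K^k$ strata, and the propensity score has $K^k$ free values. But every link at $T$ has size at most $K$, so (1) applies and $O(K)$ observational records suffice for fixed $k$. Calibration is possible long before the density ratio can be learned in $L^1$.

**A large study with a small experiment.** Let two treatments affect $Y$. Let $T_1$ be confounded by an observed $X$ with $K$ values, and $T_2$ by a hidden variable. Observational data alone never suffice. An experiment on $T_2$ alone requires budget $2K$. Together, budgets $2K$ for the observational data and $2$ for the experiment are feasible: (1) gives $\{T_1\}\in\mathcal K_1$, and Rule 2 removes $T_1$ from $V\setminus\{T_2\}$. The size of the experiment no longer depends on $K$.

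Finally, the difference between (b) and (c) is real.

**Proposition 3.** *There is a graph with $N^*=K^2$ in which $O(K)$ exact observational records give a valid, $\varepsilon$-accurate procedure.*

## 4 The Algorithm

The algorithm follows a derivation of $W$. Each use of Rule 2 learns a weight from the information on $P$ and applies it in order to add or remove $P$. The weight need not be close to the true density ratio. It only has to give the right averages against the functions that the mechanisms in $Q$ can produce.

**Algorithm 1.**

1. Estimate the marginals of the variables with $K_v\le N_1$ and unknown $\mu_v$ from half of data set 1. Use them as reference measures.
2. Form a grid $q_1\le\dots\le q_L=\infty$ from the empirical score quantiles of a fresh batch.
3. Estimate each $\psi(q_k)$ along a derivation of $W$, using fresh batches and the weights constructed in Appendix A.
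4. Return the first $q_k$ with $\hat\psi(q_k)\ge1-\alpha+2\varepsilon'$, where $\varepsilon'=\min(\varepsilon/5,\alpha/2)$.

The guarantee concerns sample size. The weights come from an iterated regularity argument, so $C(\varepsilon)$ grows very quickly as $\varepsilon\to0$, and we do not claim computational efficiency.

## 5 Treatment Effects

Feasibility does not depend on $t$. Running Algorithm 1 at level $\alpha/2$ for two treatment values and taking the set of differences therefore gives a valid prediction set for the individual treatment effect. The calculus also settles the corresponding estimation problem.

**Corollary 4.** *For $Y\in[0,1]$, consider estimating $\mathbb E[Y\mid do(T=t)]$. Expected absolute error at most $\varepsilon$ is achievable under the conditions of Theorem 1(a). Under the conditions of (b) or (c), the worst-case error is bounded below by a positive constant. In particular, a uniformly consistent estimator exists if and only if the criterion of Corollary 2(2) holds.*

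## 6 Related Work

Counterfactual conformal prediction begins with [1], building on [10]. Hidden confounding has been handled by sensitivity bounds [11] and by trial data [2, 12]. Vovk and Wang [13] give finite-sample e-prediction under observed confounding. These papers treat particular graphs.

Our rules refine the component operations of Tian and Pearl [3]. Their completeness for identification is due to [4, 5], and to [6, 7] for multiple experiments. Finite-sample algorithms are given in [14, 15] for graphs with bounded in-degree and bounded confounded components, and in [16] for covariate adjustment.

The idea of hiding confounding in cells that are never sampled twice is due to Robins and Ritov [8]; see also [17]. For one discrete confounder, Zeng et al. [9] determine the minimax rate on exact data up to logarithms. Their result is finer than ours for that graph, because it gives the dependence on the accuracy.

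Our upper bound uses the weak regularity argument of Frieze and Kannan [18], iterated over subsets as in hypergraph regularity [19], together with the least-squares density ratio objective of [20]. Our lower bound uses parity constructions in the spirit of [4]. Its coordinates are related to those of Evans [21] and Evans and Richardson [22] for models with hidden variables. The additional difficulty here is that a source of confounding can be visible to one data set and invisible to another.

## 7 Conclusion

For finite samples, whether a variable acts as a hidden confounder depends on how many values it takes and on which data set examines it. Two rules describe this dependence completely, up to constant factors in the sample sizes under small corruption and up to a square on exact data. The exact exponent for each graph on exact data and the best dependence on $\varepsilon$ remain open.

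## Appendix A. Proof of Theorem 1(a)

We may assume $\Lambda\ge2$. "Bounded" means bounded in terms of $|V|,J,\Lambda$ and the desired accuracy.

A *complex* is a nonempty family of subsets of $V$ that is closed under taking subsets. For a complex $\mathcal A$, an *$\mathcal A$-product* is a function $\prod_{I\in\mathcal A}g_I(x_I)$ with all $|g_I|\le1$. These functions are closed under multiplication. With $\mathrm E$ denoting integration against a product probability measure, put

$$\|h\|_{\mathcal A}=\sup\{|\mathrm E[hg]|:\ g\text{ an }\mathcal A\text{-product}\}.$$

The following lemma is proved in Appendix C.

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be complexes, let $h,h'$ be $\mathcal A$-products, and let $\varepsilon\in(0,1)$. There are constants, depending only on $|V|$ and their arguments, such that:*

1. *Some sum $\tilde h$ of at most $C(\varepsilon)$ $(\mathcal A\cap\mathcal B)$-products satisfies $|\tilde h|\le1$ and $\|h-\tilde h\|_{\mathcal B}\le\varepsilon$.*
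2. *$\|h-h'\|_{\mathcal B}\le2\varepsilon+C(\varepsilon)\|h-h'\|_{\mathcal A\cap\mathcal B}$.*
3. *If $h\ge\lambda>0$, some sum $\omega$ of at most $C(\varepsilon,\lambda)$ $(\mathcal A\cap\mathcal B)$-products satisfies $\|h\omega-1\|_{\mathcal B}\le\varepsilon$.*

Call $v$ *readable* if $K_v\le N_1$. Until Step four, suppose that $\mu_v$ is known for every readable $v$.

### Step one: reduction to queries

Fix $q$. Replace $Y$ by a bit $\tilde Y$ that equals $1$ with probability $\frac14+\frac12\mathbf 1\{S\le q\}$. If the outcome is not recorded, let $\tilde Y$ be a fair coin. By A3 this bit has the same parents as $Y$, and it satisfies A1 with the uniform reference measure. We count it as readable, with $K_Y=2$. No link size changes, since $Y$ has no children.

For each unreadable $v$, write $\mu_v$ as an image of the uniform law on $[0,1]$ and pull the mechanisms back along this map. The law of the readable variables is unchanged. The product reference measure is now known, and $F_R$ has density $\prod_{v\in R}f_v$, which we also denote by $F_R$. Then

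$$\mathrm E\big[2^{|T|}\mathbf 1\{x_T=t,\ \tilde y=1\}F_W\big]=\tfrac14+\tfrac12\psi(q).\tag{2}$$

Let $\mathcal L_j$ be the complex of sets $I$ with $\prod_{v\in I}K_v\le N_j$. Let $\mathcal S_R$ be the smallest complex containing $\mathrm{fa}(v)$ for all $v\in R$. Then $\Lambda^{-|V|}F_R$ is an $\mathcal S_R$-product.

A *weight* is a known function of the readable variables. A *query* to data set $j$ is a weight $\varphi$ with $|\varphi|\le1$. A $\delta$-accurate answer gives $\mathrm E[\varphi F_{V\setminus Z_j}g]$ within $\delta$, simultaneously for all $\mathcal L_j$-products $g$.

Call $R$ *$j$-estimable* if, for every $\varepsilon$, there are bounded $B$ and $1/\delta$ with this property: for each weight $|\varphi|\le1$, at most $B$ adaptively chosen queries with $\delta$-accurate answers determine $\mathrm E[\varphi F_Rg]$ within $\varepsilon$ for all $\mathcal L_j$-products $g$. The queries may go to any of the data sets. By scaling, the property extends to bounded weights.

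### Step two: every set in $\mathcal K_j$ is $j$-estimable

The set $\emptyset$ needs no queries, and $V\setminus Z_j$ needs one. A $(j-1)$-estimable set is $j$-estimable because $\mathcal L_j\subseteq\mathcal L_{j-1}$. Derivations need at most $J2^{|V|}$ steps, so it remains to check the rules.

We first simplify the weight. Let $\mathcal C$ be a complex containing $\mathcal S_R\cup\mathcal L_j$. Apply Lemma 5(1) to $\varphi$, taking $\mathcal A$ to be all sets of readable variables and $\mathcal B=\mathcal C$. This replaces $\varphi$ by a bounded sum of weights that are $\mathcal C$-products, and it changes $\mathrm E[\varphi F_Rg]$ arbitrarily little, uniformly in the model and in $g$. So to prove that $R$ is $j$-estimable, *we may assume that $\varphi$ is a $\mathcal C$-product whose factors are weights*.

*Rule 1.* Let $R'=R\setminus\{v\}$, where $v$ is a sink of the $j$-estimable set $R$. We may take $\varphi=\varphi'g_0$, with $\varphi'$ an $\mathcal S_{R'}$-product and $g_0$ an $\mathcal L_j$-product. The function $\varphi'F_{R'}$ does not involve $x_v$, and $f_v$ integrates to one. Hence

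$$\mathrm E[\varphi F_{R'}g]=\int\mathrm E\big[\varphi'F_R\cdot(g_0g)|_{x_v=z}\big]\,\mu_v(dz).$$

Each section $(g_0g)|_{x_v=z}$ is an $\mathcal L_j$-product, so the integrand can be estimated uniformly.

For Rule 2, let $P$ be $i$-estimable, with $i\le j$ and $\kappa(P,Q)\le N_i$. Put

$$\mathcal A=\mathcal S_P\cup\mathcal L_i,\qquad\mathcal B=\mathcal S_Q\cup\mathcal L_i.$$

The condition on $\kappa$ gives $\mathcal A\cap\mathcal B=\mathcal L_i$.

Let $\varphi_P$ be a weight that is an $\mathcal A$-product. Estimate the integrals of $\varphi_PF_P$ against $\mathcal L_i$-products within $\delta$. Choose any mechanisms satisfying A1 whose product $F'_P$ matches these estimates within $\delta$; the true ones do. Then $\|\varphi_P(F_P-F'_P)\|_{\mathcal L_i}\le2\delta$. By Lemma 5(2), for any prescribed $\zeta>0$ we can choose $\delta$ so that

$$\|\varphi_P(F_P-F'_P)\|_{\mathcal B}\le\zeta.\tag{3}$$

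*Rule 2, from $Q$ to $P\cup Q$.* We may take $\varphi=\varphi_P\varphi_Q$, with $\varphi_P$ an $\mathcal A$-product and $\varphi_Q$ a $\mathcal B$-product. Lemma 5(1), applied to the known function $\varphi_PF'_P$, gives a bounded weight $\omega$ with $\|\varphi_PF'_P-\omega\|_{\mathcal B}\le\zeta$. Since $\Lambda^{-|V|}\varphi_QF_Qg$ is a $\mathcal B$-product, (3) gives

$$\big|\mathrm E[\varphi F_{P\cup Q}\,g]-\mathrm E[\omega\varphi_QF_Q\,g]\big|\le2\Lambda^{|V|}\zeta .$$

The second expectation can be estimated because $Q$ is $j$-estimable.

*Rule 2, from $P\cup Q$ to $Q$.* We may take $\varphi$ to be a $\mathcal B$-product. Use (3) with $\varphi_P=1$. Lemma 5(3) gives a sum $\omega$ of at most $C$ $\mathcal L_i$-products with $\|F'_P\omega-1\|_{\mathcal B}\le\varepsilon$. Here $C$ depends only on $\varepsilon,\Lambda,|V|$, so we can choose $\zeta=\varepsilon/C$ in advance. Then $\|F_P\omega-1\|_{\mathcal B}\le2\varepsilon$, and

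$$\big|\mathrm E[\varphi F_Q\,g]-\mathrm E[\omega\varphi F_{P\cup Q}\,g]\big|\le2\Lambda^{|V|}\varepsilon .$$

The second expectation can be estimated because $P\cup Q$ is $j$-estimable.

### Step three: sampling and calibration

Answer each query by the empirical averages of $\varphi g$ over a fresh batch. An $\mathcal L_j$-product is specified by at most $2^{|V|}N_j$ numbers in $[-1,1]$. These products therefore have a uniform $\delta/8$-net of size $\exp(O(N_j))$.

Conditionally on the past, $\varphi$ is fixed and the batch is i.i.d. before corruption. Hoeffding's inequality and a union bound show that $O(N_j)$ records give accuracy $\delta/2$ with any prescribed probability below one. The number of batches is bounded, so each can contain a fixed fraction of its data set. Corruption then adds at most $\delta/2$ when $\eta$ is a small constant. By (2) and Step two, we can estimate any bounded number of values of $\psi$.

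Some data set records $Y$, because every derivable set lies in $\bigcup_j(V\setminus Z_j)$. By A1, the target law is at most $\Gamma=(2\Lambda)^{|V|}$ times the law of that data set. Put $L=\lceil3\Gamma/\varepsilon'\rceil$. Let $q_k$, for $1\le k<L$, be the empirical $k/L$-quantile of the scores in one batch, and put $q_0=-\infty$ and $q_L=\infty$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is uniformly within $1/L$ of the true one with high probability, also under small corruption. Each open interval $(q_{k-1},q_k)$ then has target probability at most $3\Gamma/L\le\varepsilon'$.

Choose the constants so that, with probability at least $1-\varepsilon'$, this holds and all the estimates $\hat\psi(q_k)$ are within $\varepsilon'$. We set $\hat\psi(\infty)=1$. On that event $\psi(\hat q)\ge1-\alpha+\varepsilon'$, so

$$\mathbb E\,\psi(\hat q)\ge(1-\varepsilon')(1-\alpha+\varepsilon')\ge1-\alpha.$$

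If $\psi$ is continuous, minimality of $\hat q$ also gives $\psi(\hat q)\le1-\alpha+4\varepsilon'$ on that event. Thus $\mathbb E|\psi(\hat q)-(1-\alpha)|\le5\varepsilon'\le\varepsilon$.

### Step four: unknown reference measures

Let $v$ be readable with $\mu_v$ unknown, so that $v$ is never randomized. Let $p_v$ be its marginal in data set 1. Its mechanism has a density $r_v\in[\Lambda^{-2},\Lambda^2]$ with respect to $p_v$. Since $K_v\le N_1$, for any fixed $\delta'>0$ the empirical marginal $\nu_v$ satisfies $\|\nu_v-p_v\|_1\le\delta'$ with high probability, if $n_1/N_1$ is large and $\eta$ is small.

Replace each such mechanism by the normalization of $r_v\nu_v$. The new model satisfies A1 with constant $\Lambda^4$ and with known reference measures on the readable variables. Each mechanism has moved by at most $\Lambda^2\delta'$ in total variation. So $\psi$ and the law of each record have moved by at most $|V|\Lambda^2\delta'$.

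Conditionally on the $\nu_v$, couple the remaining records one at a time with i.i.d. records of the new model. By Markov's inequality, the fraction that differ in each data set is arbitrarily small with high probability when $\delta'$ is small. We count these differences as corruption. Steps one to three, with constant $\Lambda^4$ and smaller error allowances, then give the event used in Step three for the original $\psi$. ∎

## Appendix B. Proof of Theorem 1(b) and (c)

We build a random model that changes the target but looks like a fixed baseline to each data set. The first three steps are algebraic.

### Step one: sign models and their coordinates

Give each vertex a sign $\sigma_v\in\{\pm1\}$, and put $\chi_R=\prod_{v\in R}\sigma_v$. A *key* is a further sign attached to a link and seen only by its two endpoints. A link may carry several keys.

The *inputs* of $R$ are the signs of the parents of its vertices and the keys seen by its vertices. A function is *$R$-admissible* if it is $\chi_R$ times a function of the inputs of $R$. Equivalently, it depends only on $\sigma_R$ and those inputs, and it is odd in the sign of each sink of $R$.

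For each $u\in W\setminus\{Y\}$, choose a child $\mathrm{ch}(u)\in W$. Put $\beta=(1-1/\Lambda)/2$ and define

$$\tau_v=\sigma_v\prod_{u:\,\mathrm{ch}(u)=v}\sigma_u,\qquad b_v=1+\beta\tau_v\qquad(v\in W).$$

Put $b_v=1$ for $v\notin W$, and $b_R=\prod_{v\in R}b_v$. This is the baseline.

A *sign model* is a family $(f_v)$ in which each $f_v-b_v$ is $\{v\}$-admissible. Put $N_0=\infty$. Let $\Theta^j_R$ be the uniform average of $\prod_{v\in R}f_v$ over all keys on links of size greater than $N_j$. Writing $\mathrm E_v$ for the average over $\sigma_v$, we have

$$\mathrm E_v\Theta^j_R=\Theta^j_{R\setminus\{v\}}\quad\text{if $v$ is a sink of }R,\tag{4}$$

$$\Theta^j_{P\cup Q}=\Theta^j_P\,\Theta^j_Q\quad\text{if }\kappa(P,Q)\le N_j.\tag{5}$$

Equation (5) holds because no averaged key is seen by both $P$ and $Q$.

Call the model *$j$-clean* if $\Theta^i_R=b_R$ for all $1\le i\le j$ and all $R\in\mathcal K_i$. For $j\le0$ this is no condition.

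A nonempty set $R$ is *$j$-irreducible* if it has no partition $R=P\cup Q$ of either of these types:

- **(I)** $P$ and $Q$ are nonempty, and $\kappa(P,Q)\le N_j$.
- **(II)** $P$ is nonempty, $P\in\mathcal K_i$ and $\kappa(P,Q)\le N_i$ for some $1\le i<j$. Here $Q$ may be empty.

Let $\mathcal I_j$ be the family of these sets. Thus $\mathcal I_0$ consists of the singletons. Let $\partial_R$ be the product of the operators $1-\mathrm E_v$ over the sinks of $R$. The *level-$j$ coordinates* of a model are

$$\theta^j_R=\partial_R(\Theta^j_R-b_R),\qquad R\in\mathcal I_j.$$

**Lemma 6.** *In a $(j-1)$-clean model, every $R\subseteq V$ satisfies*

$$\Theta^j_R=b_R+\sum_{\mathcal C}c_{R,\mathcal C}\prod_{P\in\mathcal C}\theta^j_P,\tag{6}$$

*where $\mathcal C$ runs over the nonempty collections of pairwise disjoint $j$-irreducible subsets of $R$. The coefficients do not depend on the model, and they involve only the signs of $R$ and its parents. For $R\in\mathcal I_j$ we have $c_{R,\{R\}}=1$. If $\theta^j_P=0$ for all $P\in\mathcal I_j\cap\mathcal K_j$, the model is $j$-clean.*

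*Proof.* Induct on $|R|$. A partition of type (I) gives (5). For one of type (II), (5) at level $i$ gives $\Theta^i_R=b_P\Theta^i_Q$, and further averaging gives

$$\Theta^j_R=b_P\,\Theta^j_Q.\tag{7}$$

If $R$ is irreducible, expanding $\partial_R$ and using (4) gives

$$\Theta^j_R-b_R=\theta^j_R-\sum_{A}(-1)^{|A|}\big(\Theta^j_{R\setminus A}-b_{R\setminus A}\big),\tag{8}$$

where $A$ runs over the nonempty sets of sinks of $R$. These three recursions prove (6).

If $R\in\mathcal K_j$, the smaller sets appearing in (5), (7) and (8) are in $\mathcal K_j$, by (1), Rule 2 and Rule 1 respectively. The same induction therefore proves the last claim. ∎

### Step two: all small coordinates can be realized

**Lemma 7.** *Fix $0\le j\le J$ and finitely many keys on links of size at most $N_j$. For each $R\in\mathcal I_j$, let $\theta_R$ be an $R$-admissible function of the signs and these keys. There is a $(j-1)$-clean sign model with level-$j$ coordinates $(\theta_R)$. It uses a fixed finite set of additional keys, all on links of size greater than $N_j$. Moreover, $f_v\to b_v$ as $(\theta_R)\to0$.*

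*Proof.* For $j=0$, take $f_v=b_v+\theta_{\{v\}}$. Now let $j\ge1$ and assume the lemma for $j-1$.

For $R\in\mathcal I_j$, let $P_1,\dots,P_k$ be its connected components under links of size greater than $N_{j-1}$. We claim that

$$P_l\in\mathcal I_{j-1}\setminus\mathcal K_{j-1}.\tag{9}$$

Connectedness excludes a partition of $P_l$ of type (I) at level $j-1$. A partition of type (II), with part $P\in\mathcal K_i$ and $i<j-1$, would give $\kappa(P,R\setminus P)\le\max(N_i,N_{j-1})=N_i$. This contradicts $R\in\mathcal I_j$. Finally, $P_l\in\mathcal K_{j-1}$ is impossible for $j=1$, and for $j>1$ it would give a partition of $R$ of type (II) with $i=j-1$. This proves (9).

Introduce an unknown $R$-admissible function

$$a_R=\chi_R\sum_m a_{R,m}\,m,$$

where $m$ runs over the multilinear monomials in the inputs of $R$, using only the given keys. Factor each $m$ as $m_1\cdots m_k$, with $m_l$ involving only inputs of $P_l$.

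Since $R$ is connected by links larger than $N_j$, its components can be joined into a tree by links with sizes in $(N_j,N_{j-1}]$. For each pair $(R,m)$, put a new key on every link of this tree, and define

$$g_{R,m,l}=\pm|a_{R,m}|^{1/k}\,\chi_{P_l}\,m_l\prod(\text{new keys of $(R,m)$ seen by }P_l).$$

Choose the signs so that $\prod_lg_{R,m,l}=a_{R,m}\chi_Rm$. This is possible because each new key occurs in exactly two factors.

For $P\in\mathcal I_{j-1}$, let $\theta'_P$ be the sum of all the $g_{R,m,l}$ whose component $P_l$ equals $P$. It is $P$-admissible, and by (9) it vanishes for $P\in\mathcal K_{j-1}$. The induction hypothesis gives a model with level-$(j-1)$ coordinates $\theta'$. By Lemma 6, this model is $(j-1)$-clean.

We now compute its level-$j$ coordinates. The function $\Theta^j_R$ is the average of $\Theta^{j-1}_R=\prod_l\Theta^{j-1}_{P_l}$ over the new keys. Expand each factor by (6), and then expand each $\theta'_P$. Apart from $b_R$, every term is a coefficient times a product of $g$'s belonging to pairwise disjoint subsets of $R$.

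Such a term has nonzero average only if it contains each new key twice or not at all. The trees are connected, so a surviving term that contains one $g_{R',m,l}$ contains all those with the same $(R',m)$. Their product is $a_{R',m}\chi_{R'}m$, and $R'\subseteq R$. If $R'=R$, there is no room for another factor and the coefficient is $1$. Consequently

$$\Theta^j_R=b_R+a_R+\Pi_R,\qquad\theta^j_R=a_R+\partial_R\Pi_R,$$

where $\Pi_R$ is a polynomial without constant term in the numbers $a_{R',m}$ with $R'\subsetneq R$. Its coefficients involve only $\sigma_R$ and the inputs of $R$, with no keys other than the given ones. Hence $\partial_R\Pi_R$ is $R$-admissible.

We can therefore solve $a_R=\theta_R-\partial_R\Pi_R$ in order of increasing $|R|$. As $\theta\to0$, we have $a\to0$, then $\theta'\to0$, and then $f_v\to b_v$. ∎

### Step three: changing the target

We claim that every $R\notin\mathcal K_J$ contains a set $D\in\mathcal I_J\setminus\mathcal K_J$ with the following property. In any $(J-1)$-clean model whose only nonzero level-$J$ coordinate is $\theta_D$,

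$$\Theta^J_R=b_R+\theta_D\,b_{R\setminus D}.\tag{10}$$

If $R$ is irreducible, take $D=R$ and use (6). Otherwise, take a partition of type (I) or (II). By Rule 2, one part is a proper subset outside $\mathcal K_J$, and induction supplies $D$ inside it. The other part does not contain $D$, so by (6) it has its baseline value. Equation (5) or (7) then gives (10).

Apply the claim to $R=W$, which is outside $\mathcal K_J$ by hypothesis. Take

$$\theta_D=-\gamma\prod_{v\in D}\tau_v,$$

which is $D$-admissible. For small $\gamma>0$, Lemmas 6 and 7 give a $J$-clean model with all $f_v\in[1/\Lambda,\Lambda]$. All its keys lie on links larger than $N_J$.

Under uniform signs, the $\tau_v$ for $v\in W$ are independent and uniform, and their product is $\sigma_Y$. By (10), replacing $b_W$ by $\Theta^J_W$ therefore lowers the probability of $\sigma_Y=1$ by

$$\Delta=\tfrac12\gamma\beta^{|W\setminus D|}>0.\tag{11}$$

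The construction depends only on $\Lambda,G,T,(Z_j)$ and on which link sizes exceed which budgets. For given $|V|,J,\Lambda$ there are finitely many possibilities, so the constants obtained from it are uniform.

### Step four: hiding the keys in the data

For $v\ne Y$, let $\mu_v$ be uniform on a set of pairs $(\sigma_v,\xi_v)$. The label $\xi_v$ takes $\lfloor K_v/2\rfloor$ values if $K_v$ is finite, and $N_1$ values otherwise. Given $\sigma_Y$, draw $Y$ from $\mathcal N(0,1)$ if $\sigma_Y=1$ and from $\mathcal N(0,4)$ otherwise. The baseline mechanisms define $M_0$. We may reveal all signs and labels, including those of hidden variables, to the procedure.

The *cell* of a record on the link $\{u,v\}$ is its tuple of labels on $\mathrm{fa}(u)\cap\mathrm{fa}(v)$. Call a link *heavy for $j$* if its size exceeds $N_j$. Such a link has at least $3^{-|V|}N_j$ cells.

Replace each key of the model from Step three by its own table of independent uniform signs, indexed by the cells of its link. For every value of the tables, this is a causal model on $G$ satisfying A1. In each of these models, all labels are independent and uniform.

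*Flag* a record if it shares its cell with an earlier record on a link that is heavy for both of their data sets. Draw a test unit from the target last. Flag it if it shares its cell with a record on a link that is heavy for that record's data set. Given the past, any record or the test unit is flagged with probability at most

$$\rho=|V|^2\,3^{|V|}\sum_i n_i/N_i .$$

Consider an ideal experiment in which the signs of each flagged record are redrawn from the baseline for its data set. The signs of a flagged test unit are redrawn from $\Theta^J_W$. Outcomes are redrawn accordingly.

We claim that, after averaging over the tables, the data in this experiment have exactly their law under $M_0$, and the test signs are independent of the data with density $\Theta^J_W$.

Fix a transcript. Its labels determine the flags, and only the unflagged units have likelihood factors that depend on the tables. Take an unflagged record of data set 1. No other unflagged unit uses its table entries on links heavy for 1. Averaging over those entries turns its factor into

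$$\Theta^1_{V\setminus Z_1}=b_{V\setminus Z_1},$$

which depends on no table. Do this for all unflagged records of data set 1.

Next take an unflagged record of data set 2. No factor that still depends on the tables uses its entries on links heavy for 2. Averaging over them gives $\Theta^2_{V\setminus Z_2}=b_{V\setminus Z_2}$. Continue through data set $J$, and finally average the test factor over the remaining entries. This proves the claim. The order in which the procedure read the records plays no role in this integration.

For (b), let the adversary redraw flagged records until its allowance runs out. By Markov's inequality, the actual and ideal experiments differ with probability at most

$$\rho'=\rho+J\rho/\eta.$$

For (c), they agree unless something is flagged. If $n_j\le c\sqrt{N_j}$ for all $j$, then $n_in_j\le c^2\max(N_i,N_j)$. A union bound over links and pairs of records shows that we may take

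$$\rho'=|V|^2\,3^{|V|}(J^2c^2+Jc).$$

In both cases, a small enough constant $c(\eta)$ or $c$ makes $\rho'$ as small as we wish.

Let $\psi_0$ be the target distribution function of $|Y|$ in $M_0$. Let $H_1$ and $H_2$ be those of $|\mathcal N(0,1)|$ and $|\mathcal N(0,4)|$. By (11), the ideal test score has distribution function

$$\bar\psi=\psi_0-d,\qquad d=\Delta(H_1-H_2)\ge0.$$

Validity holds for every value of the tables. Averaging over them gives

$$\mathbb E_0\,\bar\psi(\hat q)\ge1-\alpha-\rho',\tag{12}$$

where $\mathbb E_0$ refers to exact data from $M_0$.

Put $e(q)=|\psi_0(q)-(1-\alpha)|$. The function $e+d$ is continuous and positive on $[-\infty,\infty]$, so it is at least some $c_1>0$. Inequality (12) gives $\mathbb E_0\,e(\hat q)\ge\mathbb E_0\,d(\hat q)-\rho'$. Hence

$$\mathbb E_0\,e(\hat q)\ge(c_1-\rho')/2 .$$

For the width, let $\psi_0(q_*)=1-\alpha$. The function $\bar\psi$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$. If $\rho'<d(q_*)$, Jensen's inequality and (12) give

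$$\mathbb E_0\max(\hat q,0)\ge q_*+d(q_*)-\rho'.$$

Taking $\rho'\le\frac12\min\{c_1,d(q_*)\}$ proves both conclusions. ∎

## Appendix C. Auxiliary Results

### Proof of Lemma 5

**Part 1.** An *$\mathcal A$-step function of order $L$* is a function with values in $[-1,1]$ that depends only on labels $(a_I(x_I))_{I\in\mathcal A}$, each taking at most $L$ values. It is a sum of at most $L^{2^{|V|}}$ $\mathcal A$-products. By rounding its factors, we may replace $h$ by a step function of bounded order, with uniform error at most $\varepsilon/2$.

Suppose $\mathcal A\not\subseteq\mathcal B$, and take a maximal $I\in\mathcal A\setminus\mathcal B$. Then $\mathcal A'=\mathcal A\setminus\{I\}$ is a complex, and no member of $\mathcal A'\cup\mathcal B$ contains $I$. Write

$$h=\sum_{k=1}^L\iota_kh_k,\qquad\iota_k=\mathbf 1\{a_I=k\},$$

where the $h_k$ are $\mathcal A'$-step functions of order $L$.

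Start with the trivial $\sigma$-field $\mathcal F$. Suppose that some $k$ and some functions $|g_{I'}|\le1$ satisfy

$$\Big|\mathrm E\Big[(\iota_k-\mathrm E[\iota_k\mid\mathcal F])\prod_{I'\subsetneq I}g_{I'}(x_{I'})\Big]\Big|>\zeta.$$

By multilinearity we may take the $g_{I'}$ to have values $\pm1$. Add them to $\mathcal F$. By Cauchy–Schwarz, this raises $\sum_k\mathrm E[(\mathrm E[\iota_k\mid\mathcal F])^2]$ by at least $\zeta^2$. That sum is at most $1$, so the process stops within $\zeta^{-2}$ rounds.

Put $h^\circ=\sum_k\mathrm E[\iota_k\mid\mathcal F]\,h_k$. Pointwise this is a convex combination of the $h_k$, so it is an $\mathcal A'$-step function of order at most $L2^{1/\zeta^2}$.

For a $\mathcal B$-product $g$, each $h_kg$ is a sum of at most $L^{2^{|V|}}$ $(\mathcal A'\cup\mathcal B)$-products. Once the coordinates outside $I$ are fixed, each of these is a product over proper subsets of $I$. Therefore

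$$\|h-h^\circ\|_{\mathcal B}\le L^{1+2^{|V|}}\zeta.$$

Choose $\zeta$ to make this at most $\varepsilon2^{-|V|-1}$, and repeat with $h^\circ$ and $\mathcal A'$. After at most $2^{|V|}$ removals, the remaining complex is $\mathcal A\cap\mathcal B$.

**Part 2.** Given a $\mathcal B$-product $g$, apply Part 1 with the two complexes exchanged to obtain $\tilde g$. Then $|\mathrm E[(h-h')(g-\tilde g)]|\le2\varepsilon$ and $|\mathrm E[(h-h')\tilde g]|\le C(\varepsilon)\|h-h'\|_{\mathcal A\cap\mathcal B}$.

**Part 3.** Start from $\omega=0$, and consider

$$\Phi(\omega)=\mathrm E[h\omega^2-2\omega]\ge-1/\lambda.$$

Suppose that $\omega$ is a sum of $C'$ $(\mathcal A\cap\mathcal B)$-products, and that $\mathrm E[(h\omega-1)g]>\varepsilon$ for some $\mathcal B$-product $g$. The function $h\omega-1$ is a sum of $C'+1$ $\mathcal A$-products. Apply Part 1 to $g$ with accuracy $\varepsilon/(2C'+2)$. This gives a bounded sum $\tilde g$ of $(\mathcal A\cap\mathcal B)$-products with $|\tilde g|\le1$ and $\mathrm E[(h\omega-1)\tilde g]>\varepsilon/2$. Hence

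$$\Phi(\omega-\varepsilon\tilde g/2)\le\Phi(\omega)-\varepsilon^2/2+\varepsilon^2/4.$$

There can be at most $4/(\lambda\varepsilon^2)$ such updates. At the end, $\|h\omega-1\|_{\mathcal B}\le\varepsilon$, and the number of products in $\omega$ is bounded in terms of $\varepsilon,\lambda,|V|$. ∎

### Proof of Proposition 3

Let $X_1,X_2$ be roots with $K$ values each, and let both be parents of the binary variables $M_1,M_2$. Add a hidden $U$ and the edges $U\to T$, $U\to M_1$, $T\to M_2$, $M_1\to Y$ and $M_2\to Y$.

For budgets below $K^2$, heavy links connect $\{U,T,M_1,M_2\}$, and the sinks of this set are $M_1,M_2$. Both rules therefore preserve the property that a set containing $M_1$ and $M_2$ contains all four vertices. So $W$ is not derivable. With budget $K^2$, split off $M_2$, delete $T$, and add $M_2$ back. Thus $N^*=K^2$.

Write $p=p_1\otimes p_2$ for the law of $(X_1,X_2)$, and $M=(M_1,M_2)$. Then $\psi(q)=\sum_m\pi(m)\,\mathbb P(S\le q\mid M=m)$, where

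$$\pi(m)=\sum_xp(x)\,\mathbb P(M_1=m_1\mid x)\,\mathbb P(M_2=m_2\mid x,T=t).$$

Since $\pi(m)\le\Gamma\,\mathbb P(M=m)$, the conditional score distributions can be estimated accurately enough from a bounded number of records. It remains to estimate $\pi$.

From $n\ge K$ records, form $\tilde p_i=(\text{count}+1)/(n+K)$. Put $\tilde p=\tilde p_1\otimes\tilde p_2$ and $r=p/\tilde p$. The binomial inverse-moment bounds give, at every $x$,

$$\mathbb E\,r(x)\le\Big(\frac{n+K}{n+1}\Big)^2,\qquad\mathbb E\,r(x)^2=O(1).$$

In particular, $\chi^2:=\sum_xp(x)r(x)-1$ has expectation $O(K/n)$.

Take $n$ new records, and $n$ further records with $T=t$. The covariates have law $p$ in both groups, because they are independent of $T$. Average

$$\mathbf 1\{x=x',\ M_1=m_1,\ M_2'=m_2\}/\tilde p(x)$$

over the $n^2$ pairs, where primes refer to the second group. Given $\tilde p$, the bias is at most $\sum p|r-1|\le\sqrt{\chi^2}+\chi^2$. The variance is at most $\frac2n\sum pr^2+n^{-2}\sum r^2$, whose expectation is $O(1/n+K^2/n^2)$.

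Hence $O(K)$ records estimate $\psi(q)$ to any fixed accuracy, and the calibration in Step three of Appendix A applies. ∎

### Proof of Corollary 4

For the upper bound, use a bit with success probability $\frac14+\frac12Y$ in Step one of Appendix A. Then (2) holds with the target mean in place of $\psi(q)$.

For the lower bound, put $Y=(1+\sigma_Y)/2$ in Appendix B. The mixture law of the data is within $\rho'$ of the baseline law in total variation, while the average target mean differs from the baseline mean by $\Delta$. An estimator with values in $[0,1]$ and worst-case expected error $\varepsilon$ must therefore satisfy $\Delta\le2\varepsilon+\rho'$. Take $\rho'\le\Delta/2$. The last statement follows as in Corollary 2. ∎
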